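\documentclass[acmsmall,nonacm]{acmart}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{DPSUL: Sample-Optimal Differentially Private Local Search from Loss Queries Using Selective Update with Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selective update trains a model under differential privacy by testing candidate updates and applying only those that lower the loss. Rejected candidates can be made almost free, but the standard accounting still pays for every accepted update. We determine when this payment is necessary.

Suppose that losses lie in $[0,1]$, that each model has at most $\Delta$ public candidate updates, and that we want a model which no candidate improves by more than $\alpha$. For $(\epsilon,\delta)$-private algorithms that access the data through $Q$ evaluations of the training loss, the optimal worst-case sample size is
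\[
\Theta\Big(\frac{\ln\Delta}{\epsilon\alpha}\min\big\{K,\sqrt{K\ln(1/\delta)}\big\}\Big),
\qquad K=1+\frac{\ln\Delta}{\alpha\ln Q}.
\]
This holds up to absolute constants for $\Delta\ge3$, $\epsilon\le1$, small $\alpha$ and $\delta/\epsilon^2$, and $Q\ge(\Delta/\alpha)^6$. With exponentially many queries, a whole descent therefore costs as much privacy as one update. With polynomially many, paying for each accepted update is optimal up to logarithms.

The obstacle persists when per-sample losses and gradients are visible. For smooth losses in dimension $d\ge C\ln(nQ)$, with $n\epsilon$ large and $\delta\le\min\{\epsilon^2,1/n\}$, finding an $\alpha$-second-order stationary point from $n$ samples with $Q$ queries requires $\alpha=\Omega((n\epsilon)^{-2/3})$. Without a query limit, $\tilde O(d/(n\epsilon))$ is attainable.
\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP) limits what a trained model reveals about any one training sample. Most private training algorithms, including DPSGD~\cite{abadi}, are iterative, and their privacy loss is obtained by composing the losses of their iterations. A long training run therefore needs more noise or more data.

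Fu et al.~\cite{dpsur} proposed to reduce this cost by \emph{selective update}. Their algorithm DPSUR tests each candidate update against the training loss, keeps those that appear to help, and charges privacy budget only for these. Its particular accountant has since been challenged~\cite{huang}, and we do not rely on it. The underlying principle is sound, since the sparse vector technique and its descendants make rejections almost free~\cite{dr,lt,cl}. Two questions remain.

\begin{enumerate}
\item \textbf{Accepted updates.} If each accepted update lowers a loss in $[0,1]$ by $\alpha$, there can be $1/\alpha$ of them. One update needs about $1/(\epsilon\alpha)$ samples. Composition raises this to about $1/(\epsilon\alpha^{3/2})$, or to $1/(\epsilon\alpha^2)$ under pure DP. Since only the final model is released, must the intermediate updates be paid for at all?
\item \textbf{Computation.} Selective update spends extra loss evaluations in order to save privacy. How much can a given number of evaluations save?
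\end{enumerate}

In this paper we answer both questions for local search over a public set of candidate updates. We propose DPSUL, a \underline{D}ifferentially \underline{P}rivate algorithm based on \underline{S}elective \underline{U}pdate with \underline{L}ook-ahead, which selects a sequence of $m$ updates for the privacy cost of one. We then prove that no algorithm makes better use of the same number of loss evaluations.

The lower bound cannot come from a purely statistical argument, because it is false for algorithms with unlimited queries. We construct landscapes whose solutions do not depend on the sensitive data but are hard to find. The data only provide hints about where the solutions are. An algorithm with few queries has to follow the hints, and its output reveals which ones it followed. Our contributions are as follows.

\begin{itemize}
\item For algorithms that see the data through $Q\ge(\Delta/\alpha)^6$ evaluations of the training loss, with $\Delta$ candidates per model, we determine the sample complexity of private local search up to absolute constants (Theorem~\ref{thm:main}). The result covers pure and approximate DP, for $\epsilon\le1$ and small $\alpha$ and $\delta/\epsilon^2$.
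\item With no limit on $Q$, the sample size $O(\ln\Delta/(\epsilon\alpha))$ suffices under pure DP. It contains no factor for the number of updates or the number of models.
\item We extend the lower bound to algorithms that inspect individual samples, for $\epsilon\le1$, large $n\epsilon$ and $\delta\le\min\{\epsilon^2,1/n\}$ (Theorem~\ref{thm:sample}). For second-order stationary points of smooth losses we obtain $\alpha=\Omega((n\epsilon)^{-2/3})$ as soon as $d\ge C\ln(nQ)$. In such low dimension the model is far too small to store the sequence of updates.
\end{itemize}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:alg} states the main theorem and analyzes DPSUL, and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:sample} treats per-sample access and smooth losses. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

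\section{Preliminary Knowledge}\label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection{Differential Privacy}

Two datasets of $n$ samples are neighboring if they differ in one sample.

\begin{definition}[Differential privacy~\cite{dr}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighboring $D,D'$ and all events $S$.
\end{definition}

We call two distributions \emph{$(\epsilon,\delta)$-close} if they satisfy this inequality in both directions. Closeness is preserved by post-processing and by averaging over data-independent randomness.

\begin{lemma}[Standard tools~\cite{dr,mt}]\label{lem:tools}
\leavevmode
\begin{enumerate}
\item Suppose that each score $J_D(o)$ changes by at most $1/n$ between neighbors. Sampling an option $o$ with probability proportional to a public weight times $e^{-\beta J_D(o)}$ is $(2\beta/n,0)$-DP.
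\item Let $\epsilon\le1$ and $0\le\delta\le1/e$. The adaptive composition of $T$ mechanisms that are $(\epsilon_0,0)$-DP is $(\epsilon,\delta)$-DP if $\epsilon_0\le c\epsilon/\min\{T,\sqrt{T\ln(1/\delta)}\}$.
\item On datasets differing in at most $k$ samples, the outputs of an $(\epsilon,\delta)$-DP algorithm are $(k\epsilon,ke^{k\epsilon}\delta)$-close.
\end{enumerate}
\end{lemma}

\subsection{Private Local Search}

Models are the vertices of a public directed graph on a set $V$, with an initial model $v_0$. The out-neighbors of $v$ are its candidate updates, and there are at most $\Delta$ of them. We identify a sample with its loss function $z:V\to[0,1]$. The training loss of $D=(z_1,\dots,z_n)$ is $J=\frac1n\sum_iz_i$.

\begin{definition}[Local minimum]
A model $v$ is an \emph{$\alpha$-local minimum} if $J(v)\le J(v')+\alpha$ for every candidate $v'$ of $v$. An algorithm \emph{finds} such a point if, on every dataset, it outputs one with probability at least $2/3$.
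\end{definition}

A \emph{loss query} returns $J(v)$ exactly, at any $v\in V$. An algorithm with $Q$ loss queries chooses them adaptively and has no other access to the data. Its computation is unlimited, and only its output has to be private.

\section{DPSUL: Private Local Search with Selective Update and Look-Ahead}\label{sec:alg}

\subsection{Overview}

Our main result is the following. We take $\ln(1/0)=\infty$.

\begin{theorem}[Optimal cost of selective update]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\Delta\ge3$, $0<\alpha\le c$, $0<\epsilon\le1$, $0\le\delta\le c\epsilon^2$ and $Q\ge(\Delta/\alpha)^6$. Put
\[
K=1+\frac{\ln\Delta}{\alpha\ln Q},\qquad
n^*=\frac{\ln\Delta}{\epsilon\alpha}\min\big\{K,\sqrt{K\ln(1/\delta)}\big\}.
\]
\begin{enumerate}
\item[(a)] If $n\ge Cn^*$, then on every graph of out-degree at most $\Delta$, DPSUL is $(\epsilon,\delta)$-DP and finds an $\alpha$-local minimum with at most $Q$ loss queries.
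\item[(b)] If $n\le cn^*$, there is an undirected graph of degree at most $\Delta$ on which no $(\epsilon,\delta)$-DP algorithm finds an $\alpha$-local minimum with at most $Q$ loss queries.
\end{enumerate}
\end{theorem}

Thus $K$ is the number of updates that must be paid for. It is of order $1/\alpha$ when $Q$ is polynomial in $\Delta$, and it is at most $2$ once $Q\ge\Delta^{1/\alpha}$.

In each round, DPSUL lists all walks of length at most $m$ from the current model. There are about $\Delta^m$ of them, so selecting one incurs $m$ times the error of selecting a single update. A walk of $m$ improving updates also gains $m$ times as much, and the two effects cancel. A penalty on length keeps this balance for shorter walks, and an extra weight on continuing prevents premature stops. The parameters are
\[
m=\Big\lfloor\frac{\ln Q}{2\ln\Delta}\Big\rfloor,\qquad
T=\Big\lfloor\frac2{\alpha m}\Big\rfloor+1,\qquad
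\kappa=10\Delta^6,\qquad
\beta=\frac{\ln(10\kappa)}{\alpha}.
\]
For a walk $\pi$ we write $|\pi|$ for its length and $J(\pi)$ for the loss at its endpoint.

\begin{algorithm}
\caption{DPSUL}
$v\leftarrow v_0$\;
\For{round $1,\dots,T$}{
give each walk $\pi$ from $v$ with $0\le|\pi|\le m$ the weight $w(\pi)=\kappa^{-|\pi|}e^{-\beta J(\pi)}$\;
form an option $(\mathrm{stop},\pi)$ of weight $w(\pi)$ for each such walk\;
form an option $(\mathrm{continue},\pi)$ of weight $\Delta^mw(\pi)$ for each walk with $|\pi|=m$\;
draw an option in proportion to its weight, and move $v$ to the endpoint of its walk\;
\lIf{the option is a stop}{\Return $v$}
}
\Return $v$
\end{algorithm}

\subsection{Privacy and Utility Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The assumption on $Q$ gives $m\ge3$, $\alpha^{-3}\le\Delta^m\le\sqrt Q$, $T\le1/\alpha$ and $T=O(K)$. The number of queries is at most $2\Delta^mT\le Q$. Each round is $(2\beta/n,0)$-DP with $\beta=O(\ln\Delta/\alpha)$, so Lemma~\ref{lem:tools} gives $(\epsilon,\delta)$-DP. It remains to bound the two ways of failing.

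\textbf{Stopping at a wrong model.} Suppose that $|\pi|<m$ and that $\pi$ does not end at an $\alpha$-local minimum. Extend $\pi$ by an update that gains more than $\alpha$. This multiplies its weight by at least $e^{\beta\alpha}/\kappa=10$, and different walks have different extensions. In each round, the probability of stopping with such a walk is therefore at most one tenth of the probability of stopping. The algorithm stops at most once, so these events have total probability at most $1/10$.

Stopping with $|\pi|=m$ has probability at most $\Delta^{-m}$ per round, by comparison with the continue options.

\textbf{Running out of rounds.} Call a continue option \emph{slow} if $J(\pi)>J(v)-\alpha m/2$. Relative to the empty walk, the slow options have total weight at most
\[
\Delta^m\cdot\Delta^m\kappa^{-m}e^{\beta\alpha m/2}
=\Big(\frac{\Delta^2\cdot10\Delta^3}{10\Delta^6}\Big)^m=\Delta^{-m}.
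\]
If no slow option is drawn, then $T$ continue options would lower $J$ by at least $T\alpha m/2>1$, which is impossible.

The total failure probability is at most $1/10+2T\Delta^{-m}\le1/10+2\alpha^2<1/3$.
\end{proof}

\textbf{An illustration.} Many private algorithms are local searches. Let $\mathcal F$ be a finite set of queries $f:\mathcal X\to[0,1]$, closed under $f\mapsto1-f$, and let $\nu=\gamma^2/16$ for a small $\gamma>0$. Take distributions $p$ on the finite set $\mathcal X$ as models, starting from the uniform one. The candidates of $p$ are $(1-\nu)p_f+\nu/|\mathcal X|$, where $p_f\propto pe^{\gamma f}$. The loss of a data point $x$ is $-\ln p(x)\in[0,\ln(|\mathcal X|/\nu)]$.

If $\E_Df-\E_pf>\gamma$, Hoeffding's lemma shows that the candidate for $f$ lowers the training loss by at least $\gamma^2-\gamma^2/8-2\nu=3\gamma^2/4$. After normalizing the loss, Theorem~\ref{thm:main}(a) with large $Q$ therefore answers all queries to error $\gamma$, under pure DP, from $O(\ln|\mathcal F|\ln(|\mathcal X|/\gamma)/(\epsilon\gamma^2))$ samples. The classical bound has $\gamma^{-3}$~\cite{blr}, and Nikolov and Ullman~\cite{nu} asked whether $\gamma^{-2}$ is possible. We give this only as an example and claim no priority for the rate.

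\section{Optimality of DPSUL: A Matching Lower Bound}\label{sec:lower}

We first show that choosing an above-threshold entry from each of $B$ rows of scores costs as much privacy as $B$ randomized responses. We then force every algorithm with few queries to make such choices.

\subsection{Tracing the Selected Scores}

\begin{lemma}\label{lem:trace}
Let $1\le g\le B$ and $q$ be integers and let $\lambda,R>0$, with $B\exp(-qe^{-\lambda R})\le1/10$. Put $h=18/(\lambda\sqrt{Bg})$. Let $\mathcal M$ be a randomized map from arrays $\theta\in[0,\infty)^{B\times q}$ to $[q]^B\cup\{\bot\}$ such that:
\begin{enumerate}
\item its outputs on two arrays at $\ell_\infty$-distance at most $h$ are $(1,\delta')$-close;
\item if every row of $\theta$ has an entry at least $R$, then with probability at least $3/5$ it returns $(j_1,\dots,j_B)$ with $\theta_{b,j_b}>h$ for all $b$.
\end{enumerate}
Then $\delta'>e^{-3g}/3$.
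\end{lemma}

\begin{proof}
Put $\gamma=\lambda h/2$. Let $P_\pm$ be the law of $B$ independent signs, each with odds $e^{\pm\gamma}$ of being $+1$. Draw the entries of $\theta$ independently from the exponential distribution of rate $\lambda$. Independently, draw a sign $s_{b,j}$ with odds $e^{-\gamma}$ for each entry. Obtain $\theta'$ by adding $h$ to the entries whose sign is $+1$.

The signs are independent of $\theta$. So, given that $\mathcal M(\theta)\ne\bot$, the signs of the selected entries have law $P_-$.

Given $\theta'$, the signs are still independent. By Bayes' rule, an entry with $\theta'_{b,j}>h$ has odds $e^{-\gamma}e^{\lambda h}=e^\gamma$, whatever its value. With probability at least $0.9\cdot0.6>1/2$, the map $\mathcal M(\theta')$ selects $B$ such entries, and their signs then have law $P_+$.

Let $S$ be the set of sign vectors with sum at least $\sqrt{Bg}/3$. Apply the first assumption for each fixed $(\theta,s)$ and average. This gives
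\[
\tfrac12P_+(S)\le eP_-(S)+\delta'.
\]
On $S$ the likelihood ratio $P_+/P_-$ is at least $e^{\gamma\sqrt{Bg}/3}=e^3$. Hence $\delta'\ge(\frac12-e^{-2})P_+(S)\ge P_+(S)/3$.

Finally, $P_+(S)$ is at least the probability of $S$ under uniform signs. Split the signs into $g$ groups of size at least $B/(2g)$. By the Paley--Zygmund inequality and symmetry, a sum of $r$ uniform signs is at least $\sqrt r/2$ with probability at least $3/32$. If this happens in every group, the total is at least $\sqrt{Bg/8}$. Thus $P_+(S)\ge(3/32)^g>e^{-3g}$.
\end{proof}

\subsection{Hidden Exits}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that every undirected graph of degree at most $\Delta$ admits an algorithm as in the theorem. We show that $n>cn^*$.

\textbf{Step 1: nearby objectives.} Let $J,J':V\to[1/4,3/4]$. We claim that
\begin{equation}\label{eq:group}
\|J-J'\|_\infty\le\frac1{8n\epsilon}
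\quad\Longrightarrow\quad
\text{the outputs on $J$ and $J'$ are $(1,\sqrt\delta/3)$-close.}
\end{equation}
Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and take $n$ copies of the sample $J$. If $n\le k$, replace all of them by $J'$. Otherwise replace $k$ of them by $J+\frac nk(J'-J)$, which takes values in $[0,1]$. The new training loss is $J'$. Group privacy proves the claim, since $3\delta/\epsilon\le\sqrt\delta/3$.

\textbf{Step 2: the landscape.} Let $A=\Delta-1$, and redefine $m$ as the least integer with $A^m\ge Q^5$. Set
\[
B=\Big\lfloor\frac1{16\alpha m}\Big\rfloor,\qquad q=Q^2,\qquad
\lambda=\frac{\ln Q}m\asymp\ln\Delta,\qquad
g=\min\Big\{B,\Big\lfloor\frac{\ln(1/\delta)}6\Big\rfloor\Big\}.
\]
Assume for now that $B\ge1$, so that $B\asymp K$. Take $h$ from Lemma~\ref{lem:trace} and $R=m+h$. Then $qe^{-\lambda R}\ge e^{-18}Q$, so the numerical condition of that lemma holds when $\alpha$ is small.

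The graph is the tree of strings over $[A]$ of length at most $Bm$. An edge appends or deletes a last letter, and $\operatorname{dist}$ denotes the tree distance. For each $b\le B$ and $j\le q$, draw an independent uniform \emph{exit} $e_{b,j}\in[A]^m$. Given scores $\theta$, put $\rho_{b,j}=\min\{m,(\theta_{b,j}-h)_+\}$ and
\[
\varphi_b(y)=\min_j\big\{\operatorname{dist}(y,e_{b,j})+2(m-\rho_{b,j})\big\}.
\]
Write a vertex as $v=x_1\cdots x_{b-1}y$, where $x_i$ is an exit of row $i$ and $b\le B+1$ is as large as possible. If $b=B+1$, call $v$ \emph{complete} and set $\Phi(v)=0$. Otherwise set
\[
\Phi(v)=3m(B-b)+\varphi_b(y).
\]
Since $0\le\Phi\le4Bm$, the objective $J=\frac14+2\alpha\Phi$ takes values in $[1/4,3/4]$. Changing each score by at most $h$ changes $J$ by at most $4\alpha h$, because the value at a vertex involves only one row of scores.

Every $\alpha$-local minimum is complete. To see this, take an incomplete $v$ and an exit $e$ that attains the minimum in $\varphi_b(y)$. By the choice of $b$, $e$ is not a prefix of $y$. Move $y$ one step toward $e$. If this does not reach $e$, then $b$ is unchanged and $\varphi_b$ drops by at least $1$. If it does, then $\Phi$ drops from at least $3m(B-b)+1$ to at most $3m(B-b)$, since each $\varphi_i$ is at most $3m$ on the empty string. In both cases $J$ drops by at least $2\alpha$.

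\textbf{Step 3: exits with low scores are not found.} Define $\mathcal M(\theta)$ as follows. Draw the exits and run the algorithm on $J$. If the output is complete, return the least index of its exit in each row. Otherwise return $\bot$.

Suppose that each row has a score at least $R$, and call $e_{b,j}$ \emph{hidden} if $\theta_{b,j}\le h$. A score at least $R$ contributes a term at most $|y|+m$ to the minimum in $\varphi_b(y)$. A hidden exit contributes a term at least $|y|+m$. Deleting the hidden exits therefore leaves every $\varphi_b$ unchanged. It changes $J(v)$ only if, for some $b$, the $b$-th block of $m$ letters of $v$ is a hidden exit of row $b$.

The run on the objective without hidden exits is independent of them. The probability that one of its queries or its output has such a block is at most
\[
(Q+1)BqA^{-m}\le1/15.
\]
Outside this event it coincides with the run on $J$. So $\mathcal M$ satisfies the second assumption of Lemma~\ref{lem:trace}, with probability $2/3-1/15=3/5$.

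If $4\alpha h\le1/(8n\epsilon)$, then \eqref{eq:group} gives the first assumption with $\delta'=\sqrt\delta/3\le e^{-3g}/3$. This contradicts the lemma. Therefore
\[
n>\frac1{32\epsilon\alpha h}=\frac{\lambda\sqrt{Bg}}{576\,\epsilon\alpha}\ge cn^*.
\]

\textbf{Step 4: very large $Q$.} If $B=0$, then $K=O(1)$, and it suffices to prove $n>c\ln\Delta/(\epsilon\alpha)$. This step does not use the query limit.

If $\Delta$ exceeds a large constant, take the complete graph on $[\Delta]$. Use Lemma~\ref{lem:trace} with $B=g=1$, $q=\Delta$, $\lambda=\frac12\ln\Delta$ and $R=1+h$, and put
\[
J(j)=\tfrac34-2\alpha\min\{1,(\theta_j-h)_+\}.
\]
When some score is at least $R$, every $\alpha$-local minimum has $\theta_j>h$. As before we obtain $2\alpha h>1/(8n\epsilon)$, which is the required bound.

For the remaining values of $\Delta$, take a path on $20$ vertices and $J_i(v)=\frac14+2\alpha|v-i|$. The only $\alpha$-local minimum of $J_i$ is $i$. On $J_1$, some vertex $i$ is output with probability at most $1/20$. Since $2/3>e/20+\sqrt\delta/3$, the implication \eqref{eq:group} forces $40\alpha>1/(8n\epsilon)$.
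\end{proof}

\section{Beyond Loss Queries: Per-Sample Access and Smooth Losses}\label{sec:sample}

DPSGD and DPSUR also inspect mini-batches and per-sample gradients. To cover such algorithms, let a \emph{per-sample query} at a model return the losses of all $n$ samples. In $\R^d$ it also returns all their gradients and Hessians.

Call $z:\R^d\to\R$ a \emph{smooth loss} if $z$, $\nabla z$ and $\nabla^2z$ are $1$-Lipschitz and $z(0)-\inf z\le1$. A point is an \emph{$\alpha$-second-order stationary point} ($\alpha$-SOSP) of $J$ if $\|\nabla J\|\le\alpha$ and $\nabla^2J\succeq-\sqrt\alpha\,I$ at that point.

\begin{theorem}\label{thm:sample}
Let $\epsilon\le1$, $n\epsilon\ge C$ and $\delta\le\min\{\epsilon^2,1/n\}$. Consider $(\epsilon,\delta)$-DP algorithms that make at most $Q\ge2$ per-sample queries.
\begin{enumerate}
\item[(a)] On a hypercube of suitable dimension, finding an $\alpha$-local minimum requires $\alpha\ge c(n\epsilon)^{-2/3}/\ln Q$.
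\item[(b)] For smooth losses in any dimension $d\ge C\ln(nQ)$, finding an $\alpha$-SOSP requires $\alpha\ge c(n\epsilon)^{-2/3}$.
\end{enumerate}
\end{theorem}

Both parts reduce to a fingerprinting bound in the style of~\cite{tardos,buv}. For part (b) we need a version that assumes privacy of only one linear statistic at a time.

\subsection{Fingerprinting with One Statistic}

\begin{lemma}\label{lem:fp}
Let $\epsilon\le1$ and $0<\delta\le\min\{4\epsilon^2,1/(100k)\}$. Let $r$ be a randomized map from matrices $X\in\{\pm1\}^{k\times N}$ to $[-1,1]^N$ such that:
\begin{enumerate}
\item $\E[b\,r_j(X)]\ge1/2$ whenever column $j$ of $X$ is constantly $b$;
\item for each $w\in\mathbb Z^N$ with $\|w\|_1\le2N/\delta$, the map $X\mapsto\langle w,r(X)\rangle$ is $(\epsilon,\delta)$-DP in the rows of $X$.
\end{enumerate}
Then $k\ge\sqrt N/(100\epsilon)$.
\end{lemma}

\begin{proof}
Draw $p_1,\dots,p_N$ independently with density $1/(\pi\sqrt{1-p^2})$ on $(-1,1)$. Then draw independent signs $X_{ij}$ with mean $p_j$, and put $\xi_{ij}=(X_{ij}-p_j)/\sqrt{1-p_j^2}$. Differentiating the polynomial $f_j(p)=\E[r_j\mid p_j=p]$ gives
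\[
\E\Big[r_j\sum_i\xi_{ij}\Big]=\E\Big[f_j'(p_j)\sqrt{1-p_j^2}\Big]=\frac{f_j(1)-f_j(-1)}\pi\ge\frac1\pi.
\]
Fix a row $i$ with $\E\sum_jr_j\xi_{ij}\ge N/(\pi k)$. Round each $\xi_{ij}$ independently and without bias to an adjacent integer $w_j$. Let $X'$ be $X$ with row $i$ redrawn, and set $Z=\langle w,r(X)\rangle$ and $Z'=\langle w,r(X')\rangle$. Then $\E Z\ge N/(\pi k)$.

Given $p$ and $r(X')$, the $w_j$ are independent and centered, with variance at most $2$. So $\E Z'=0$ and $\E|Z'|\le\sqrt{2N}$.

Both $|Z|$ and $|Z'|$ are at most $Y=\|w\|_1$, whose mean and variance are at most $2N$. Since $\Pr[Y>2N/\delta]\le\delta$, the laws of $Z$ and $Z'$ are $(\epsilon,2\delta)$-close. Integrating the upper and lower tails and using Chebyshev's inequality gives
\begin{align*}
\E Z&\le\E Z'+(e^\epsilon-1)\E|Z'|+2\int_0^\infty\min\{2\delta,\Pr[Y>s]\}\,ds\\
&\le3\epsilon\sqrt N+8\delta N+8\sqrt{\delta N}.
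\end{align*}
The assumptions on $\delta$ now yield $(1/\pi-0.08)N/k\le19\epsilon\sqrt N$.
\end{proof}

For the rest of this section we may take $\delta=\min\{\epsilon^2,1/n\}\ge n^{-2}$. Let $c_1\le1/2$ be the constant of Proposition~\ref{prop:geo} below, and set
\[
k=\lfloor c_2n^{1/3}\epsilon^{-2/3}\rfloor,\qquad a=k/n\asymp(n\epsilon)^{-2/3},\qquad N=\lfloor c_1/a\rfloor.
\]
For small $c_2$ and large $n\epsilon$, we have $1\le k<\sqrt N/(100\epsilon)$ and $2\delta\le\min\{4\epsilon^2,1/(100k)\}$. So no map $r$ satisfies the two assumptions of Lemma~\ref{lem:fp}, even with $2\delta$ in place of $\delta$. In each part we construct such a map from an algorithm that is too accurate.

\subsection{Local Search on the Hypercube}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(a)]
Let $m=\lceil\log_2(24Q)\rceil$. A vertex consists of registers $v_{j,b}\in\{0,1\}^m$, for $j\le N$ and $b=\pm1$. Draw a uniform key $e_{j,b}$ for each register. Stage $j$ is \emph{solved} if $v_{j,b}=e_{j,b}$ for some $b$. Let $j(v)$ be the first unsolved stage, or $N+1$ if there is none.

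Every sample has loss $(N+1-j(v))/(2N)$, with one addition. When $j=j(v)\le N$, each sample $i\le k$ adds $1/(2m)$ times the Hamming distance from $v_{j,X_{ij}}$ to $e_{j,X_{ij}}$.

Suppose that $j=j(v)\le N$, and let $b$ be a majority sign of column $j$. Correct one bit of $v_{j,b}$. If the stage remains unsolved, $J$ drops by at least $a/(4m)$. Otherwise it drops by at least $1/(2N)-a/2\ge a/2$. So for $\alpha<a/(4m)$, every $\alpha$-local minimum solves all stages.

Let $r_j$ be a sign with which the output solves stage $j$, or $0$ if there is none. The map $r$ is $(\epsilon,\delta)$-DP. If column $j$ is constantly $b$, then the key $e_{j,-b}$ enters the answers only through an equality test. It is guessed with probability at most $(Q+1)2^{-m}\le1/12$. Hence $\E[b\,r_j]\ge2/3-2/12=1/2$, contradicting Lemma~\ref{lem:fp}.
\end{proof}

\subsection{Smooth Losses in Logarithmic Dimension}

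In the last proof the output stores all $N$ choices. When $d=O(\ln(nQ))$ there is no room for this. We instead make the landscape compute the single statistic $\langle w,r\rangle$, in a form that the algorithm can neither read nor steer.

Let $m=\lfloor(d-2)/2\rfloor$ and ignore a spare coordinate if there is one. A model is $(\tau,x)$, where $\tau\in\R$ and $x=(t,y^0,y^1)\in\R\times\R^m\times\R^m$. Write $y^{[\ell]}$ for the register $y^{\ell\bmod2}$.

A \emph{machine} is a finite set of states $\sigma$, each with a level $\ell(\sigma)\in\{0,\dots,N\}$ and a unit vector $u_\sigma\in\R^m$ called its key. There is one state $\sigma_0$ of level $0$, and its key is fixed and public. Each state of level $\ell<N$ has successors $\sigma^{+1},\sigma^{-1}$ of level $\ell+1$. The machine is \emph{valid} if $|\langle u_\sigma,u_{\sigma'}\rangle|\le0.01$ for all distinct states. A model is \emph{near} $\sigma$ if $\|y^{[\ell(\sigma)]}-u_\sigma\|\le0.8$.

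We now define the losses from four components. In each formula $\ell=\ell(\sigma)$.

\textbf{Walls.} Each state has a room $\{p_\sigma\le0\}$, which narrows to a point in its register at $t=\ell+1$. Put
\[
p_\sigma(x)=\|y^{[\ell]}-u_\sigma\|^2-0.6\big(1-(t-\ell)_+^4\big),\qquad
\Gamma(p)=\frac{(1-100p)_+^4}p.
\]
Let $W=0$ on the union of the rooms. Outside it, let $S=\sum_\sigma\Gamma(p_\sigma)$ and $W=(1+S)^{-3}$.

\textbf{Slope.} Let $\Omega$ be a smooth radial function with bounded first three derivatives. It equals $\|y\|^2/2$ for $\|y\|\le2$, and its radial derivative lies in $[2,3]$ elsewhere. For a large constant $M$, put
\[
G_0(x)=M\,\Omega(t-N-4)+\Omega(y^0)+\Omega(y^1).
\]

\textbf{Hints.} Fix a smooth cutoff $\omega$ that equals $1$ on $[0,0.01]$ and $0$ on $[0.04,\infty)$. Fix a bounded smooth $\chi$ with bounded derivatives, $0\le\chi'\le1$, and $\chi(s)=s$ on $[-2,2]$. For $i\le k$ put
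\[
\omega_\sigma(x)=\omega\big(\|y^{[\ell]}-u_\sigma\|^2+(t-\ell-1)^2\big),\qquad
\psi_i(x)=-\sum_{\sigma:\,\ell<N}\omega_\sigma(x)\,\chi\big(\langle u_{\sigma^{X_{i,\ell+1}}},y^{[\ell+1]}\rangle\big).
\]
At the end of a room, sample $i$ thus points toward one of the two successors.

\textbf{Return path.} Let $x_0=(0,u_{\sigma_0},0)$, $x_1=(N+4,0,0)$ and $b_0=10^{-6}$. The function $H(x)=b_0+aG_0(x-x_0+x_1)$ leads back to $x_0$.

The loss of sample $i$ is
\begin{equation}\label{eq:loss}
z_i(\tau,x)=\cos^2\tau\,\big(W+aG_0+\mathbf 1[i\le k]\,\psi_i\big)(x)+\sin^2\tau\,H(x).
\end{equation}

\begin{proposition}\label{prop:geo}
There are absolute constants $M,C_0,c_1,c_3>0$ such that the following holds for all sufficiently small $a$, all valid machines with $1\le N\le c_1/a$, and all $X$. After translating $(0,x_0)$ to the origin, each $z_i/C_0$ is a smooth loss. Every $c_3a$-SOSP of their average is near a state of level $N$.
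\end{proposition}

The proof is in Appendix~\ref{app:geo}.

\begin{proof}[Proof of Theorem~\ref{thm:sample}(b)]
Suppose that an algorithm finds a $c_3a$-SOSP. Let $L=\lceil2N/\delta\rceil$, and fix $w\in\mathbb Z^N$ with $\|w\|_1\le L$.

\textbf{The real experiment.} A state of level $\ell\ge1$ is a triple $(\ell,s,\nu)$. Its counter $s\in\{-L,\dots,L\}$ is taken modulo $2L+1$, and its nonce is $\nu\in[(nQ)^3]$. The state $\sigma_0$ has counter $0$. The successor $\sigma^b$ has counter $s+bw_{\ell+1}$ and an independent uniform nonce. All keys other than $u_{\sigma_0}$ are independent and uniform on the sphere.

We use the spherical cap bound $\Pr[\langle u,e\rangle\ge s]\le e^{-ms^2/2}$, valid for a uniform unit vector $u$ and a fixed unit vector $e$. There are $(nQ)^{O(1)}$ states, so the machine is invalid with probability at most $(nQ)^{O(1)}e^{-cm}$.

Run the algorithm on the losses $z_i/C_0$. Among the states of level $N$ that its output is near, take the one with the closest key, breaking ties lexicographically by key. Let $Z_w(X)$ be its counter. Set $Z_w(X)=0$ if there is no such state or the machine is invalid. Row $i$ of $X$ affects only sample $i$, so $Z_w$ is $(\epsilon,\delta)$-DP.

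\textbf{The ideal experiment.} Here the states are sign strings, and $\sigma^b$ is $\sigma$ followed by $b$. Initially only the empty string $\sigma_0$ is known. A query is handled as follows. If it lies in the support of $\omega_\sigma$ for a known $\sigma$ of level $\ell<N$, take the earliest such $\sigma$. For each sign $b$ occurring in column $\ell+1$, make $\sigma^b$ known with a fresh uniform key, unless it is already known. Then answer from \eqref{eq:loss}, scaled by $1/C_0$. In $W$, sum only over the states known before this query, and in the hints use only this $\sigma$.

Select a known state of level $N$ from the output by the same rule as above. Let $r(X)$ be its string, or $0$ if there is none. This experiment does not involve $w$. Moreover, $r_j\in\{0,b\}$ whenever column $j$ is constantly $b$.

\textbf{Coupling.} Run this query procedure on the real machine, exposing successors and keys only when they become known. Until an exposed nonce repeats, each exposed state is new and has a fresh key, so the run follows the ideal experiment. A repetition has probability at most $(2Q)^2/(nQ)^3$.

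At any time, the keys of unknown states are independent of the answers so far. Being near $\sigma$ requires the register to have normalized inner product at least $0.6$ with $u_\sigma$. So a query or the output is near a state that is still unknown with probability at most $(nQ)^{O(1)}e^{-0.18m}$.

Suppose that neither event occurs and that the machine is valid. The terms $\Gamma(p_\sigma)$ and $\omega_\sigma$ vanish around every model that is not near $\sigma$, and the $\omega_\sigma$ have disjoint supports. Hence all answers equal the true ones, and $Z_w(X)=\langle w,r(X)\rangle$.

For $d\ge C\ln(nQ)$, the exceptional events have total probability at most $\delta/4$. Therefore $\langle w,r(X)\rangle$ is $(\epsilon,2\delta)$-DP for every admissible $w$. By Proposition~\ref{prop:geo}, $r(X)\ne0$ with probability at least $2/3-\delta/4\ge1/2$. So $r$ satisfies both assumptions of Lemma~\ref{lem:fp}, a contradiction.
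\end{proof}

\subsection{Discussion of the Query Limit}

Theorem~\ref{thm:sample}(b) fails without the limit on queries. Let $\alpha\le1$. At a point that is not an $(\alpha/4)$-SOSP, a gradient step of length $\alpha/4$ or a negative-curvature step of length $\sqrt\alpha/2$ lowers $J$ by at least $c\alpha$ per unit length. Hence an $(\alpha/4)$-SOSP exists within distance $C/\alpha$ of the origin.

Apply the exponential mechanism to an $(\alpha/8)$-net of this ball, with the score
\[
\max\big\{\|\nabla J\|/\alpha,\ -\lambda_{\min}(\nabla^2J)/\sqrt\alpha\big\}.
\]
The score has sensitivity at most $2/(n\alpha)$, and some net point has score at most $5/8$. So $n=O(d\ln(2/\alpha)/(\epsilon\alpha))$ samples suffice to find an $\alpha$-SOSP. For $d=\lceil\ln^2n\rceil$, the attainable accuracy is thus $\tilde O(1/(n\epsilon))$, while every polynomial-query algorithm has $\alpha=\Omega((n\epsilon)^{-2/3})$.

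\section{Related Work}\label{sec:related}

\textbf{Selective update.} Our question comes from DPSUR~\cite{dpsur}. The sparse vector technique~\cite{dr}, private selection from private candidates~\cite{lt} and target charging~\cite{cl} reduce the cost of unsuccessful tests and compose over the successful ones. Gupta et al.~\cite{gupta} gave a private local search for $k$-median that pays for each step. They also avoided composition for greedy covering by using the structure of that problem. DPSUL applies the exponential mechanism~\cite{mt} with a length-penalizing prior and needs no structure in the loss.

\textbf{Lower bounds for selection.} Steinke and Ullman~\cite{su} proved tight bounds for top-$k$ selection using a steep prior on the scores. The exponential prior in Lemma~\ref{lem:trace} is in the same spirit, and repeated randomized response is the known extremal case of composition~\cite{kov}. These bounds hold for unlimited computation, so they cannot by themselves give Theorem~\ref{thm:main}(b).

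\textbf{Privacy and computation.} The link between traitor tracing and hardness of private algorithms is due to Dwork et al.~\cite{dnrrv}. Section~\ref{sec:sample} uses Tardos's distribution~\cite{tardos}, the fingerprinting method~\cite{buv}, and the assignment of two keys per code position from Boneh and Naor~\cite{bn}. Query trade-offs are known for private repetition~\cite{talwar} and for evaluating black-box functions~\cite{linder}. Menart and Nikolov~\cite{mn} prove gradient complexity bounds for private convex optimization.

\textbf{Nonconvex optimization.} Arora et al.~\cite{arora} obtained first-order stationary points at the rate $\tilde O((\sqrt d/(n\epsilon))^{2/3})$ and proved a lower bound of order $\sqrt d/(n\epsilon)$. They also discussed a barrier for methods that privatize each gradient query. Ganesh et al.~\cite{ganesh} state the same upper bound for second-order points; see~\cite{tao} for a critique of their saddle-escape analysis. Lowy, Ullman and Wright~\cite{luw} reached $\tilde O(d^{2/3}/(n\epsilon))$ by an exponential-time warm start, given a bounded set containing a near-minimizer. Theorem~\ref{thm:sample}(b) shows that, for second-order points on $\R^d$, no polynomial-query algorithm has rate $\operatorname{poly}(d)(n\epsilon)^{-\gamma}$ with $\gamma>2/3$, even if its intermediate computations are not private.

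\textbf{Hard landscapes.} Hidden random directions and embedded paths are standard in non-private lower bounds~\cite{carmon,hy}. Annamalai~\cite{annamalai} designed a loss that makes the last iterate of DPSGD accumulate a membership statistic. Our counter has the same purpose, but it has to work against every algorithm with few queries.

\section{Conclusion}\label{sec:conclusion}

We determined how many accepted updates a private local search must pay for when it sees the data through $Q$ loss queries. In the range of Theorem~\ref{thm:main}, the answer is $\Theta(1+\ln\Delta/(\alpha\ln Q))$, and DPSUL attains it. A polynomial gap between bounded and unbounded queries remains under per-sample access, and it appears for second-order stationary points of smooth losses already in logarithmic dimension.

These are worst-case results, and they do not exclude gains from selective update on particular datasets. We leave open the exact dependence on $Q$ under per-sample access, the optimal dependence on $d$ in Theorem~\ref{thm:sample}(b), and whether that bound holds for first-order points in logarithmic dimension.

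\appendix
\section{Geometry of the Smooth Losses}\label{app:geo}

We prove Proposition~\ref{prop:geo}. Put $G=G_0+\frac1k\sum_{i\le k}\psi_i$ and $U=W+aG$. The average of the losses \eqref{eq:loss} is
\[
F(\tau,x)=\cos^2\tau\,U(x)+\sin^2\tau\,H(x).
\]
The constants are chosen in the order $M$, $\eta$, $c_1$, $\eta'$, and then $a$ is taken small enough.

\subsection{The Walls}

Call $\sigma$ \emph{active} at $x$ if $p_\sigma(x)\le0.01$. Then $\|y^{[\ell]}-u_\sigma\|^2\le0.61$ and $t\le\ell+1.01$, so the first three derivatives of $p_\sigma$ are bounded. The mean squared distance from any point to three keys is at least $1-3.06/9=0.66$. Hence each register has at most two active states.

We will twice use the following consequence of validity. If $\bar u$ is a convex combination of two keys and $u$ is the one with larger weight, then $\|\bar u-u\|\le\sqrt{2.02}/2$, and so
\begin{equation}\label{eq:mid}
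\|y-\bar u\|\le0.02\quad\Longrightarrow\quad\|y-u\|^2\le0.54.
\end{equation}

The function $\Gamma$ is convex and nonincreasing, and $|\Gamma^{(i)}|\le C(1+\Gamma)^{i+1}$ for $i\le3$. By the chain rule, $\|\nabla^iW\|\le C(1+S)^{i-3}$ outside the rooms. At distance $s$ from the rooms, $(1+S)^{-1}=O(s)$. So $W$ and its first two derivatives extend by zero, and $W$, $\nabla W$ and $\nabla^2W$ are bounded and $C$-Lipschitz everywhere.

\begin{lemma}\label{lem:normal}
Outside the rooms, every convex combination of the gradients $\nabla p_\sigma$ of active states has norm at least $0.02$.
\end{lemma}

\begin{proof}
One register $y$ carries weight at least $1/2$. Let $\bar u$ be the weighted mean of its active keys, and let $\sigma$ be its heaviest state, which has weight at least $1/4$. The $y$-component of the combination has norm at least $\|y-\bar u\|$.

If $\|y-\bar u\|\le0.02$, then \eqref{eq:mid} and $p_\sigma>0$ force $(t-\ell)_+^4>0.1$, so that $\partial_tp_\sigma\ge0.4$. All the derivatives $\partial_tp_{\sigma'}$ are nonnegative. The $t$-component is therefore at least $0.1$.
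\end{proof}

Suppose that $0<W(x)\le2b_0$, and put $\mu=\min_\sigma p_\sigma(x)$. Then $\mu\le0.005$, because otherwise $S\le50$ and $W>2b_0$. On $(0,0.005]$ we have $\Gamma\asymp p^{-1}$, $-\Gamma'\asymp p^{-2}$ and $\Gamma''\asymp p^{-3}$. Since $\nabla W=3(1+S)^{-4}\sum_\sigma|\Gamma'(p_\sigma)|\nabla p_\sigma$, Lemma~\ref{lem:normal} gives
\begin{equation}\label{eq:grad}
W\asymp\mu^3,\qquad\|\nabla W\|\asymp\mu^2.
\end{equation}
Let $\sigma$ attain the minimum $\mu$. For every unit vector $\xi\perp\nabla W$,
\begin{align}
\xi^\top\nabla^2W\,\xi
&=-3(1+S)^{-4}\sum_{\sigma'}\Big[\Gamma''(p_{\sigma'})\langle\nabla p_{\sigma'},\xi\rangle^2+\Gamma'(p_{\sigma'})\,\xi^\top\nabla^2p_{\sigma'}\,\xi\Big]\notag\\
&\le-c\mu\langle\nabla p_\sigma,\xi\rangle^2+C\mu^2.\label{eq:hess}
\end{align}

\subsection{Stationary Points Close to the Rooms}

\begin{lemma}\label{lem:inner}
For suitable constants $M$ and $\eta$ and all small $a$, every $\eta a$-SOSP $x$ of $U$ with $W(x)\le2b_0$ is near a state of level $N$.
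\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $M$ or $\eta$. The $\omega_\sigma$ have disjoint supports, so each $\psi_i$ and its first three derivatives are $O(1)$.

Some state is active, so $t\le N+2$ and $\partial_tG_0\in[-3M,-2M]$. For large $M$ it follows that $M\le\|\nabla G\|\le4M$, while the $y$-components of $\nabla G$ are $O(1)$. The condition $\|\nabla W+a\nabla G\|\le\eta a$ gives $\nabla W\ne0$. Thus $x$ lies outside all rooms, and \eqref{eq:grad} gives $\mu\asymp\sqrt{aM}$.

Let $\sigma$ attain $\mu$, and let $\ell$ be its level. By \eqref{eq:hess} and the second-order condition, every unit $\xi\perp\nabla W$ satisfies
\[
c\sqrt a\,\langle\nabla p_\sigma,\xi\rangle^2\le\sqrt{\eta a}+O(aM).
\]
For small $a$, the component of $\nabla p_\sigma$ orthogonal to $\nabla W$ is therefore $O(\eta^{1/4})$. By Lemma~\ref{lem:normal}, $\|\nabla p_\sigma\|\asymp1$. Hence
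\begin{equation}\label{eq:parallel}
\frac{\nabla p_\sigma}{\|\nabla p_\sigma\|}=\pm\frac{\nabla G}{\|\nabla G\|}+O(\eta^{1/4}).
\end{equation}

The $y^{[\ell]}$-component of \eqref{eq:parallel} gives $\|y^{[\ell]}-u_\sigma\|=O(1/M+\eta^{1/4})$. Since $p_\sigma=\mu$ is small, $t$ is then close to $\ell+1$. For large $M$ and small $\eta$ and $a$, the point $x$ is near $\sigma$, and $\omega_\sigma=1$ in a neighborhood of $x$. If $\ell=N$, we are done.

Suppose that $\ell<N$, and put $y=y^{[\ell+1]}$. The function $p_\sigma$ does not depend on $y$. So \eqref{eq:parallel} gives $\|\nabla_yG\|=O(M\eta^{1/4})\le0.02$ for small $\eta$. Let $f_b$ be the frequency of the sign $b$ in column $\ell+1$. Then
\[
\nabla_yG=\nabla\Omega(y)-\sum_{b=\pm1}f_b\,\chi'(\langle u_{\sigma^b},y\rangle)\,u_{\sigma^b}.
\]
Thus $\|\nabla\Omega(y)\|\le1.02$, which forces $\|y\|\le1.02$. At such a point $\nabla\Omega(y)=y$ and both values of $\chi'$ equal $1$. So $y$ is within $0.02$ of $\sum_bf_bu_{\sigma^b}$.

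For a majority sign $b$, \eqref{eq:mid} and $|t-\ell-1|\le0.1$ now give $p_{\sigma^b}(x)\le0.54-0.6(1-10^{-4})<0$. This contradicts the fact that $x$ lies outside all rooms.
\end{proof}

\subsection{The Return Path}

From now on $M$ and $\eta$ are fixed. Put $E=H-U$. Since $G_0$ is Lipschitz and $\|x_1-x_0\|=O(N)$, a small enough $c_1$ ensures
\begin{equation}\label{eq:E}
|E-(b_0-W)|\le b_0/4\quad\text{everywhere.}
\end{equation}
Each $z_i$ is $H$ plus $\cos^2\tau$ times a bounded function with bounded derivatives and Lipschitz Hessian. Also $z_i\ge-C$ and $z_i(0,x_0)\le C$. So the translate of $z_i/C_0$ is a smooth loss for a suitable $C_0\ge1$.

Let $(\tau,x)$ be a $\zeta$-SOSP of $F$, where $\zeta=\eta'a$ and $\eta'\le\eta/4$ is a small constant. We have
\[
\partial_\tau F=E\sin2\tau,\qquad\partial_\tau^2F=2E\cos2\tau,\qquad\partial_\tau\nabla_xF=\sin2\tau\,\nabla E.
\]
If $|E|\ge b_0/4$, then $\sin2\tau=O(\zeta)$, and the second-order condition forces $\cos2\tau$ to have the sign of $E$. Hence $\sin^2\tau=O(\zeta^2)$ when $E\ge b_0/4$, and $\cos^2\tau=O(\zeta^2)$ when $E\le-b_0/4$.

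\textbf{Case 1: $W(x)\le b_0/2$.} By \eqref{eq:E}, $E\ge b_0/4$, so $\sin^2\tau=O(\zeta^2)$. Then $x$ is a $4\zeta$-SOSP of $U$. By Lemma~\ref{lem:inner}, it is near a state of level $N$.

\textbf{Case 2: $W(x)>b_0/2$.} We show that this is impossible. The ball of radius $1/2$ about $x_0$ lies in the room of $\sigma_0$. So $\|x-x_0\|>1/2$ and $\|\nabla H(x)\|\ge a/2$. Since $\nabla U$ is bounded, the condition
\begin{equation}\label{eq:first}
\|\cos^2\tau\,\nabla U+\sin^2\tau\,\nabla H\|\le\zeta
\end{equation}
forces $\cos^2\tau\ge ca$. This excludes $E\le-b_0/4$, so $W(x)<2b_0$ by \eqref{eq:E}.

Now \eqref{eq:grad} gives $\|\nabla U\|\ge c$ and $\|\nabla E\|\ge c$. Because $\|\nabla H\|=O(a)$, \eqref{eq:first} also forces $\cos^2\tau\le Ca$. Consequently
\[
|\sin2\tau|\asymp\sqrt a,\qquad|E|\le\frac{\zeta}{|\sin2\tau|}\le C\eta'\sqrt a,\qquad\|\nabla_x^2F\|\le Ca.
\]
Along one of the two unit vectors $(\pm1,\nabla E/\|\nabla E\|)/\sqrt2$, the second derivative of $F$ is therefore at most
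\[
-c\sqrt a+C\eta'\sqrt a+Ca<-\sqrt{\eta'a}
\]
for small $\eta'$ and $a$. This contradicts the second-order condition.

Finally, an $\alpha$-SOSP of $F/C_0$ is a $C_0^2\alpha$-SOSP of $F$. Proposition~\ref{prop:geo} follows with $c_3=\eta'/C_0^2$. \qed

\end{document}
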